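# ARBITRARILY REDUCED BOOTSTRAP FOR THE MEDIAN

Claude

*Autonomous unpublished manuscript*

*Abstract:* The reduced bootstrap retains the bootstrap samples whose number of distinct observations lies in a given range. We ask what happens when the retained set is arbitrary and only its size, a fraction at least $e^{-L}$ of the $n^n$ samples, is known. Suppose that the population is continuous and that $L$ grows faster than every power of $\log n$. Among sets fixed before the data are seen, the worst Kolmogorov distance between the reduced and ordinary bootstrap distributions of the median is asymptotic to $2\Phi\{L/(2\sqrt n\log L)\}-1$. Hence, under the usual smoothness condition, all such reductions are consistent if and only if $L=o(\sqrt n\log n)$. We also find the worst distance, with its exact constant, when the set is picked from a list of given length after the data are seen. The threshold $\sqrt n\log n$ also governs variance estimation, under a moment condition or a lower bound on the number of distinct observations, and consistency in probability for Donsker classes.

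*Key words and phrases:* Bootstrap, consistency, entropy, non-exchangeable weights, sample median, variance estimation.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from a continuous distribution function $F$ with median $\theta$. Let $F_n$ be the empirical distribution function of the first $n$ of them, $\theta_n=\inf\{t:F_n(t)\ge1/2\}$ and $Z_n=\sqrt n(\theta_n-\theta)$. If

$$F\text{ has a positive continuous derivative }f\text{ in a neighborhood of }\theta,\tag{1}$$

then the distribution of $Z_n$ and, almost surely, its bootstrap estimator converge to $N(0,\sigma^2)$, where $\sigma=1/\{2f(\theta)\}$ (Bickel and Freedman (1981)).

Not all of the $n^n$ bootstrap samples are needed for this. Following an observation of Rao, Pathak and Koltchinskii (1997), Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004), hereafter JMP, retain only those with $k_1\le\nu_n\le k_2$, where $\nu_n$ counts the distinct observations. They prove consistency for certain windows $[k_1,k_2]$, all of which retain a fraction of order at least $1/n$. Their proof rests on local expansions for $\nu_n$. The general theory of Mason and Newton (1992) and Præstgaard and Wellner (1993) covers many other schemes, but it requires exchangeable weights that satisfy moment conditions.

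This paper asks whether the form of the retained set matters at all. How small can a set of bootstrap samples be if its size alone is to guarantee consistency, and how much harm can the worst set of a given size do? We impose no symmetry on the set, and we also let it depend on the data to a measured extent.

For the median we answer both questions. Under (1), every set that is fixed in advance and contains a fraction $\exp\{-o(\sqrt n\log n)\}$ of the samples gives a strongly consistent estimator. At the fraction $\exp(-c\sqrt n\log n)$ the worst error tends to $2\Phi(c)-1$, and it is attained by prescribing the multiplicity of one observation. These are cases of Theorem 4.1. That theorem gives the asymptotically exact worst error when a set of relative size at least $e^{-L}$ is selected, using the data, from $e^b$ candidates, provided $L$ outgrows every power of $\log n$.

The closest earlier results that we know concern projections of high-dimensional distributions. Sudakov (1978) and Diaconis and Freedman (1984) showed that most projections are nearly normal under mild conditions, and this is the reason why no symmetry is needed here. Chakrabarti and Regev (2012) used the chain rule for entropy to show that most projections of a Gaussian measure restricted to a large set are close to mixtures of translated normal laws. Their example of a set with one large coordinate is the Gaussian counterpart of our worst fixed set. Rao and Yehudayoff (2022) bound the point probabilities of inner products of vectors drawn from large subsets of the cube. Our problem calls for the exact size of the largest translation when the weights are multinomial, together with a normal approximation whose error is of smaller order.

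Section 2 defines the reductions and the function that measures their effect. Section 3 proves the normal approximation. Sections 4 and 5 treat the distribution and the variance of the median, and Section 6 treats Donsker classes. Auxiliary lemmas are collected in the Appendix.

## 2. Arbitrary Reductions

A bootstrap sample is identified with its string of indices in $\Omega_n=\{1,\ldots,n\}^n$, and $P_*$ is the uniform law on $\Omega_n$. Let $N_i$ be the multiplicity of index $i$, $N=(N_1,\ldots,N_n)$ and $W_i=N_i-1$. Let $\theta_n^*$ be the median of the bootstrap sample and $Z_n^*=\sqrt n(\theta_n^*-\theta_n)$. For nonempty $A\subset\Omega_n$, the symbols $P_A$ and $\mathrm{var}_A$ refer to the uniform law on $A$, with the data held fixed. Put
$$\Delta_n(A)=\sup_x|P_A(Z_n^*\le x)-P_*(Z_n^*\le x)|.$$

Let $L=L_n>0$ and $b=b_n\ge0$. An *$(L,b)$-rule* consists of a nonrandom list of at most $e^b$ sets $A$, each with $P_*(A)\ge e^{-L}$, and a measurable choice $\hat A$ from the list based on $X_1,\ldots,X_n$. The rule is *blind* if the list has one member. The method of JMP is a blind rule. Choosing its window from the data requires $b\le2\log n$. Flagging $r$ suspicious observations and restricting their multiplicities in a prescribed way requires $b\le r\log n$.

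For $m\ge0$ and $|u|\le1$ let
$$g(m)=(1+m)\log(1+m)-m,\qquad h(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u).$$
Note that $u^2/2\le h(u)\le u^2$. For $L,b>0$ define
$$\Psi(L,b)=\sup_{0<u\le1}\Psi_u(L,b),\qquad \Psi_u(L,b)=\frac{ub}{h(u)}\,g^{-1}\Big(\frac{Lh(u)}b\Big).$$
The formula has a simple meaning. A list of length $e^b$ can locate $k=b/h(u)$ observations of which a fraction $(1+u)/2$ lie below the median. A set of probability $e^{-L}$ can then raise their mean multiplicity by $g^{-1}(L/k)$.

The function $\Psi$ is continuous, nondecreasing in each argument and homogeneous of degree one. By Lemma 7.1, $\Psi(L,b)\ge2\sqrt{Lb}$ and
$$\Psi(L,b)\sim\frac{L}{\log(L/b)}\ \text{ as }L/b\to\infty,\qquad\Psi(L,b)\sim2\sqrt{Lb}\ \text{ as }L/b\to0.\tag{2}$$
With $\Phi$ the standard normal distribution function, put
$$\psi=\Psi(L,\max\{b,1\}),\qquad\delta=\psi/\sqrt n,\qquad\rho(\delta)=2\Phi(\delta/2)-1=\sup_x\{\Phi(x+\delta)-\Phi(x)\}.$$

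**Condition C.1.** $\log L/\log\log n\to\infty$.

**Condition C.2.** $\delta\le K$ for some constant $K$.

Condition C.2 is only needed in intermediate results. When C.1 fails we still get upper bounds by increasing $L$, but we do not claim that they are sharp. Under C.1, for each fixed $c>0$,
$$\psi\ge\{1+o(1)\}L/\log L,\qquad\Psi(L+c\log n,\,b+c\log n)\sim\psi.\tag{3}$$
The second relation follows from homogeneity if $b>\log^2n$. Otherwise both sides are asymptotic to $L/\log L$, by (2). If C.2 also holds, then $L=O(\sqrt n\log n)$ and $b=O(n/L)$.

Below, $[x]$ is the integer part of $x$ and $C$ is a constant that may change from line to line. All the results hold equally along subsequences.

## 3. A Preliminary Result

The next theorem says that restricting both the resampling vector and a vector of signs can displace their normalized inner product by at most about $\delta$.

**Theorem 3.1.** *Assume* C.1 *and* C.2, *and fix $c>0$ and $0<\varepsilon<1$. The following holds for all large $n$. Let $N$ be drawn from $P_A$, where $P_*(A)\ge e^{-L}$. Let $Y\in\{-1,1\}^n$ be independent of $N$, with all point probabilities at most $e^bn^c2^{-n}$. Then, on an enlarged probability space, $n^{-1/2}\sum W_iY_i=M+T$, where*
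$$\sup_x|P(M\le x)-\Phi(x)|\le\varepsilon\delta,\qquad P\{|T|>(1+\varepsilon)\delta\}\le n^{-3},$$
*and $P(|M|\ge x)\le2e^{-x^2/36}+n^{-3}$ for all $x>0$.*

**Proof.** Fix $0<s<1/4$ with $(1-s)(1-2s)(1+\varepsilon)>1$, and put
$$\gamma=L^{1-s},\qquad L'=L+5\log n,\qquad B=\frac{b+(c+4/s)\log n}{1-s}.$$
By (3), $\Psi(L',B)\le\{1+o(1)\}\psi/(1-s)$, and hence $BL=O(\psi^2)$. Together with C.1 and (3), this gives
$$\gamma\log n=o(\psi),\qquad(B+\gamma L)\log n=o(\psi^2).\tag{4}$$

Let $u_i=E(Y_i\mid Y_1,\ldots,Y_{i-1})$. Let $\xi_1,\ldots,\xi_n$ be independent fair signs, independent of $(N,Y)$, and put
$$\eta_i=Y_i-u_i+u_i\xi_i.$$
Then $|\eta_i|\le3$. Given $(Y_l,\xi_l)_{l<i}$, the variable $\eta_i$ has mean zero and variance exactly $(1-u_i^2)+u_i^2=1$. With $V_i=W_iI(N_i\le\gamma)$ and $U_i=W_i-V_i$,
$$\sum W_iY_i=\sum V_i\eta_i+\sum(U_iY_i+V_iu_i)-\sum V_iu_i\xi_i.$$
Denote the three sums on the right by $\sqrt nM$, $T_1$ and $T_2$, and set $T=(T_1-T_2)/\sqrt n$.

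Call an event negligible if it has probability $O(n^{-4})$, uniformly in $A$ and in the law of $Y$. By Lemma 7.2, $\sum h(u_i)\le B$ outside a negligible event that depends only on $Y$. Let $\Pi$ be the law of $n$ independent Poisson variables with mean one. Their sum equals $n$ with probability at least $1/(e\sqrt n)$, so
$$P_A(N\in\cdot\,)\le e^{L+1}\sqrt n\,\Pi(\cdot).$$
We may therefore apply Lemma 7.3 with $z=L'$, conditionally on $Y$, and its exceptional events are negligible.

First consider $T_1$. With the notation of Lemma 7.1, let $\lambda_0$ minimize $\{L'+B\kappa(\lambda)\}/\lambda$. Comparison with $\lambda=1$ gives $G(\lambda_0)/\lambda_0\le L'+2$, so $\lambda_0\le\{1+o(1)\}\log L$. Thus $\lambda=(1-2s)\lambda_0$ is at most $\log\gamma-2$ for large $n$. Since $\kappa$ is increasing, Lemma 7.3(a) shows that, outside a negligible event,
$$|T_1|\le\frac{L'+B\kappa(\lambda)}\lambda\le\frac{\Psi(L',B)}{1-2s}\le\frac{\{1+o(1)\}\psi}{(1-s)(1-2s)}.$$

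Next, since $\sum u_i^2\le2B$, Lemma 7.3(b) with $a_i=u_i^2$ gives $\sum V_i^2u_i^2\le C(B+\gamma L)$. Hoeffding's inequality for the $\xi_i$, together with (4), then yields
$$|T_2|\le C\{(B+\gamma L)\log n\}^{1/2}=o(\psi)$$
outside a negligible event. This proves the assertion about $T$.

Finally, let $\tau^2=n^{-1}\sum V_i^2$. By Lemma 7.3(b) with $a_i=1$, outside a negligible event that depends only on $N$,
$$|\tau^2-1|\le C(\sqrt{L/n}+\gamma L/n)\le Cn^{-1/2}\gamma\log n=o(\delta).$$
In particular $1/2\le\tau^2\le2$. Condition on such an $N$. Then $M/\tau$ is a sum of martingale differences that are bounded by $a=3\gamma/(\tau\sqrt n)=o(1)$ and whose conditional variances add up to one. Any such sum, with $a\le1/2$, is within $Ca\log(1/a)$ of $\Phi$ in Kolmogorov distance, with $C$ absolute (Fan, Grama and Liu (2013, Section 3); see also Fan (2019)). This bound is $o(\delta)$ by (4), and so is the effect of removing the factor $1/\tau$. Azuma's inequality gives $P(|M|\ge x\mid N)\le2\exp\{-x^2/(18\tau^2)\}$. Averaging over $N$ completes the proof.

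## 4. The Reduced Bootstrap Distribution of the Sample Median

Let $X_{j:n}$ be the $j$th order statistic and $R$ the rank of $\theta_n^*$ in the original sample. Put $H_A(j)=P_A(R\le j)$ and $x_j=(2j-n)/\sqrt n$. Let $Y_i^j=1$ if $X_i\le X_{j:n}$ and $Y_i^j=-1$ otherwise. Then
$$H_A(j)=P_A\Big(\sum_iN_iY_i^j\ge0\Big)=P_A\Big(n^{-1/2}\sum_iW_iY_i^j\ge-x_j\Big).\tag{5}$$
For $A=\Omega_n$ this is a binomial probability. The Berry–Esseen theorem for $n/4\le j\le3n/4$, and monotonicity for the other $j$, give
$$\max_j|P_*(R\le j)-\Phi(x_j)|=O(n^{-1/2}).\tag{6}$$

**Lemma 4.1.** *Assume* C.1 *and* C.2, *and fix $0<\varepsilon<1$ and a sequence of $(L,b)$-rules. Almost surely, for all large $n$, every listed set $A$ satisfies*
$$\Phi\{x_j-(1+\varepsilon)\delta\}-2\varepsilon\delta\le H_A(j)\le\Phi\{x_j+(1+\varepsilon)\delta\}+2\varepsilon\delta,\quad1\le j\le n,\tag{7}$$
$$P_A(|x_R|>t)\le Ce^{-t^2/50}+Cn^{-3},\quad t\ge0.\tag{8}$$

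**Proof.** Fix $A$, and fix $j$ with $|x_j|\le12\sqrt{\log n}$. The vector $Y^j$ is uniform on a set of size
$$\binom nj\ge\frac{2^n}{n+1}e^{-nh(x_j/\sqrt n)}\ge2^nn^{-146}.$$
Put $q_j=2\exp\{-(|x_j|-2K)^2/36\}+2n^{-3}$. We consider four inequalities: the two in (7), the inequality $H_A(j)\le q_j$ when $x_j<-2K$, and the inequality $1-H_A(j)\le q_j$ when $x_j>2K$.

Let $D$ be the event that a specified one of them fails. By (5), $D$ is determined by $Y^j$. Suppose that $P(D)>e^{-b}n^{-3}$. Then the law of $Y^j$ given $D$ satisfies the hypothesis of Theorem 3.1 with $c=149$, and
$$E\{H_A(j)\mid D\}=P(M+T\ge-x_j).$$
By that theorem, this average satisfies the specified inequality, which contradicts the definition of $D$. Hence $P(D)\le e^{-b}n^{-3}$. Summing over the inequalities, over $j$ and over the list gives at most $4n^{-2}$, so the Borel–Cantelli lemma applies.

At the two ends of the range of $j$ just considered, $q_j\le4n^{-3}=o(\delta)$. Monotonicity of $H_A$ now gives (7) for the remaining $j$, and also (8).

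**Theorem 4.1.** *Let $F$ be continuous and assume* C.1.

(a) *Every sequence of $(L,b)$-rules satisfies $\limsup\Delta_n(\hat A)/\rho(\delta)\le1$ almost surely.*

(b) *There is a sequence of $(L,b)$-rules, not depending on $F$, for which $\Delta_n(\hat A)/\rho(\delta)\to1$ almost surely.*

**Proof.** (a) Under C.2, (6) and (7) give $\Delta_n(\hat A)\le\rho(\delta)+4\varepsilon\delta$ for large $n$. Since $\delta/\rho(\delta)$ is bounded and $\varepsilon$ is arbitrary, the claim holds along the $n$ with $\delta\le K$. For the other $n$ the ratio is at most $1/\rho(K)$. Now let $K\to\infty$.

(b) Assume C.2 for the moment and fix $0<\varepsilon<1/6$. Take $u_0$ from Lemma 7.1(c). Let $j=[n/2-\psi/4]$, so that $x_j=-\delta/2+O(n^{-1/2})$. For a set $J$ of $k=o(n)$ indices and a nonnegative integer $d=O(\sqrt n)$, define
$$A(J,d)=\Big\{\sum_{i\in J}N_i=k+d\Big\}.$$
The entropy bound for a binomial point probability, followed by $\log(1-x)\le-x$, gives
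$$-\log P_*\{A(J,d)\}\le kg(d/k)+\frac{d^2}{n-k}+\log(n+1).\tag{9}$$

Let $\bar u$ and $w$ be the means of $Y_i^j$ over $J$ and over its complement. Then $w=o(1)$, uniformly in the data. Under $P_{A(J,d)}$, the variable $\sum N_iY_i^j$ is distributed as a sum of $n$ independent signs, of which $k+d$ have mean $\bar u$ and the rest have mean $w$. It therefore has
$$\text{mean }\ \sqrt n\,x_j+d(\bar u-w)\quad\text{and variance in }\ [n-o(n),\,n].\tag{10}$$
Suppose that, for some $u\ge u_0$,
$$\bar u\ge u\quad\text{and}\quad ud\ge(1-3\varepsilon)\psi.\tag{11}$$
The Berry–Esseen theorem then gives $H_{A(J,d)}(j)\ge\Phi\{(1/2-3\varepsilon)\delta\}-o(\delta)$. By (6), for large $n$,
$$\Delta_n\{A(J,d)\}\ge\rho(\delta)-2\varepsilon\delta.\tag{12}$$
By symmetry, (12) also holds if $\bar u$ in (11) is the mean of $-Y_i^{n-j}$ over $J$. We arrange (11) in two cases.

If $b\le\log^2n$, then $\psi\sim L/\log L$. Use the blind rule $A(\{1\},d)$ with $d=[(1-\varepsilon)\psi]$. Since $g(d)\sim(1-\varepsilon)L$, this set is large enough by (9). Condition (11) or its symmetric version holds with $u=1$ whenever the rank of $X_1$ differs from $n/2$ by at least $n^{2/3}$.

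If $b>\log^2n$, choose $u\ge u_0$ with $\Psi_u(L,b)\ge(1-\varepsilon)\psi$, and put
$$k_0=b/h(u),\quad m=g^{-1}(L/k_0),\quad k=[(1-\varepsilon)k_0],\quad d=[km].$$
Then $k=O(b)=o(n)$, $d\le\psi/u_0=O(\sqrt n)$, and $ud\ge(1-3\varepsilon)\psi$ for large $n$. Also $kg(d/k)\le(1-\varepsilon)L$, so every $A(J,d)$ is large enough by (9). Lemma 7.4 supplies at most $e^b$ sets $J$ such that, for every ordering of the data, one of them has $\bar u\ge u$. List the corresponding sets $A(J,d)$ and select the first with this property.

To remove C.2, whenever $\delta>K$ we lower $b$, but not below one, and then if necessary $L$, until $\delta=K$. Condition C.1 is preserved, because a lowered $L$ is of order $\sqrt n\log n$. A rule for the lowered pair is also an $(L,b)$-rule.

Take $K$ large and then $\varepsilon$ small. For each integer $r\ge1$ we obtain a sequence of rules and a nonrandom $n_r$ such that $\Delta_n(\hat A)\ge(1-1/r)\rho(\delta)$ whenever $n\ge n_r$ and the rank of $X_1$ differs from $n/2$ by at least $n^{2/3}$. The last requirement holds eventually, almost surely, because $F(X_1)\ne1/2$. Take the $n_r$ increasing and use the $r$th sequence for $n_r\le n<n_{r+1}$. Together with (a), this proves (b).

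For blind rules satisfying C.1, Theorem 4.1 and (2) show that the worst distance is asymptotic to
$$2\Phi\Big(\frac{L}{2\sqrt n\log L}\Big)-1.$$
This tends to $2\Phi(c)-1$ when $L\sim c\sqrt n\log n$.

Let $e_n=\sup_x|P_{\hat A}(Z_n^*\le x)-P(Z_n\le x)|$, and call a sequence of rules strongly consistent if $e_n\to0$ almost surely.

**Corollary 4.1.** *Let $F$ be continuous and satisfy* (1).

(a) *If $b\le n^\beta$ for some $\beta<1/2$, then all sequences of $(L,b)$-rules are strongly consistent if and only if $L=o(\sqrt n\log n)$.*

(b) *If $b\ge\sqrt n$ and* C.1 *holds, they are all strongly consistent if and only if $Lb=o(n)$.*

(c) *Suppose that $F''$ exists and is bounded near $\theta$, and let $r_n=n^{-1/4}(\log\log n)^{1/2}$. Then all sequences of $(L,0)$-rules have $e_n=O(r_n)$ almost surely if and only if $L=O(r_n\sqrt n\log n)$.*

**Proof.** The difference $|e_n-\Delta_n(\hat A)|$ is at most the error of the ordinary bootstrap. Almost surely that error is $o(1)$, and in case (c) it is $O(r_n)$ (Singh (1981, Theorem 2)). For sufficiency, apply Theorem 4.1(a) and (2), after replacing $L$ by $\max\{L,\sqrt n\}$ in (a) and by $\max\{L,n^{1/4}\}$ in (c). For necessity, apply Theorem 4.1(b) along a subsequence on which the condition fails, using (3) or $\psi\ge2\sqrt{Lb}$.

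All the windows treated by JMP have $L\le\log n+O(1)$, by their Lemma 7.2. Each of them therefore has $\Delta_n=O(n^{-1/2+\varepsilon})$ almost surely, for every $\varepsilon>0$. In particular, the rate $r_n$ in their Theorem 4.2 also holds under their fourth condition, for which they obtained only consistency.

## 5. The Reduced Bootstrap Variance of the Sample Median

Variance estimation needs some protection from the extreme order statistics. Ghosh, Parr, Singh and Babu (1984) obtain it from a moment condition, and JMP from a lower bound on $\nu_n$. Either device works for arbitrary reductions.

**Theorem 5.1.** *Let $F$ be continuous and satisfy* (1). *In* (a) *and* (b), *consider any sequence of $(L,b)$-rules for which* C.1 *holds and $\delta\to0$.*

(a) *If $E|X_1|^a<\infty$ for some $a>0$ then, almost surely, $\mathrm{var}_{\hat A}(Z_n^*)\to\sigma^2$ and*
$$\mathrm{var}_{\hat A}(Z_n^*)-\mathrm{var}_*(Z_n^*)=O\{\delta\log(1/\delta)\}.$$

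(b) *If $\nu_n\ge\beta_0n$ throughout $\hat A$, for a fixed $\beta_0>1/2$, then $\mathrm{var}_{\hat A}(Z_n^*)\to\sigma^2$ almost surely, with no moment condition.*

(c) *For each $c>0$ and all large $n$ there is a nonrandom set $A$, invariant under relabelling of the observations, with $P_*(A)\ge e^{-c\sqrt n\log n}$ and $\nu_n\ge0.6n$ on $A$, such that $\liminf\mathrm{var}_A(Z_n^*)\ge(1+c^2)\sigma^2$ almost surely.*

**Proof.** Take $\beta$ from Lemma 7.5 and let $\tilde Z=Z_n^*I(|x_R|\le\beta\sqrt n)$. Apply (8) both to the given lists and to the list $\{\Omega_n\}$. With Lemma 7.5 this shows that, almost surely for large $n$, we have $|\tilde Z|\le C\sqrt n$ and
$$P_{\hat A}(|\tilde Z|>t)+P_*(|\tilde Z|>t)\le Ce^{-t^2/C}+Cn^{-3}.\tag{13}$$
Hence $\tilde Z^2$ is uniformly integrable, and $\mathrm{var}_*(\tilde Z)\to\sigma^2$.

For $t>0$, each of the events $\{\tilde Z>t\}$ and $\{\tilde Z<-t\}$ says that $Z_n^*$ lies in an interval. Its probabilities under the two laws thus differ by at most $2\Delta_n(\hat A)=O(\delta)$. Integrate this bound for $t\le C\{\log(1/\delta)\}^{1/2}$, with $C$ large, and use (13) for greater $t$. It follows that the first two moments of $\tilde Z$ under the two laws differ by $O\{\delta\log(1/\delta)\}$.

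By Hoeffding's inequality, under either law the event $\{Z_n^*\ne\tilde Z\}$ has probability at most $2\exp(L-\beta^2n/4)$ for large $n$. Since $L=o(n)$, it only remains to bound $|Z_n^*|$ by a power of $n$. In case (a), $\max_{i\le n}|X_i|=O(n^{1/a})$ almost surely. In case (b) we argue as in Lemma 5.1 of JMP. At most $n/2$ distinct resampled observations lie strictly on either side of $\theta_n^*$, so $\min\{R,n+1-R\}\ge(\beta_0-1/2)n$. Thus $Z_n^*=O(\sqrt n)$ on $\hat A$. This proves (a) and (b).

For (c), let $d=[c\sqrt n]$. Let $A_i$ be the part of $A(\{i\},d)$ on which $\nu_n\ge0.6n$ and all other multiplicities are at most $d$. Since $0.6<1-e^{-1}$, it is a fraction $1-o(1)$ of $A(\{i\},d)$. The $A_i$ are disjoint and of equal size, and their union $A$ is large enough by (9).

Fix $t$ and put $j=nF_n(\theta_n+t/\sqrt n)$. Consistency of the ordinary bootstrap and (6) give $x_j\to t/\sigma$ almost surely. Applying (10) to each $A(\{i\},d)$, we get
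$$P_A(Z_n^*\le t)=\frac1n\sum_{i=1}^n\Phi(x_j+cY_i^j)+o(1)\to\frac12\{\Phi(t/\sigma+c)+\Phi(t/\sigma-c)\}.$$
The limit has variance $(1+c^2)\sigma^2$, and variance is lower semicontinuous under weak convergence. This completes the proof.

JMP asked whether the choice of window affects asymptotic efficiency. Under smoothness and moment conditions, the error of $\mathrm{var}_*(Z_n^*)$ is of exact order $n^{-1/4}$ (Hall and Martin (1988)). By part (a), applied with $\max\{L,n^{1/8}\}$ in place of $L$, any blind rule with $L=o(n^{1/4})$ changes this estimator by $o(n^{-1/4})$. Under those conditions, therefore, none of the windows covered by their theorems affects the leading error term.

## 6. Other Statistics

For blind rules the threshold is not special to the median. In this section the $X_i$ have an arbitrary law $\mu$ on an arbitrary measurable space.

**Theorem 6.1.** *Let $A\subset\Omega_n$ be nonrandom, with $P_*(A)\ge e^{-L}$ and $L=o(\sqrt n\log n)$. There is a coupling of resampling vectors $N$ from $P_A$ and $N'$ from $P_*$, independent of the data, such that for every $\mu$ and every $\mu$-Donsker class $\mathcal F$,*
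$$\sup_{\varphi\in\mathcal F}\Big|n^{-1/2}\sum_{i=1}^n(N_i-N_i')\varphi(X_i)\Big|\to0\quad\text{in outer probability}.$$

**Proof.** We may assume that $L\ge2\log n$. As $\sum(N_i-N_i')=0$, we may also center each $\varphi$. The relative entropy of $P_A$ with respect to the product measure $P_*$ is at most $L$. By the inequality of Marton (1986), the two index strings can therefore be coupled so that their expected Hamming distance is at most $\sqrt{nL/2}=o(n)$. If $D_r=\#\{i:|N_i-N_i'|\ge r\}$, it follows that $D_r\le D_1=o_P(n)$.

For a Donsker class, the outer expectation of $\sup_\varphi|\sum_{i\le k}\varphi(X_i)|$ is at most $C\sqrt k$ (van der Vaart and Wellner (1996, Lemmas 2.3.9 and 2.3.11)). As in the usual multiplier inequality, split $N_i-N_i'$ into its positive and negative level sets. Given $(N,N')$, the supremum in the theorem then has outer expectation at most $Cn^{-1/2}\sum_{r\ge1}\sqrt{D_r}$. We must show that $\sum_r\sqrt{D_r}=o_P(\sqrt n)$.

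Let $S_r=\#\{i:N_i\ge r\}$ and define $S_r'$ similarly, so that $D_r\le S_r+S_r'$. Multinomial factorial moments give
$$P_*(S_r\ge k)\le\binom nk(r!)^{-k}\le\Big(\frac{en}{k\,r!}\Big)^k.$$
For $r\ge2$ put $k_r=\max\{en(r!)^{-1/2},\,4L/\log r!\}$. Then $P_*(S_r\ge k_r)\le e^{-2L}$. Thus, with probability at least $1-2ne^{-L}$, both $S_r$ and $S_r'$ are less than $k_r$ for every $r\ge2$. Since they are integers, on this event we have, for each $r_0\ge1$,
$$\sum_{r>r_0}\sqrt{D_r}\le C\sqrt n\sum_{r>r_0}(r!)^{-1/4}+C\sum_{2\le r\le CL/\log L}\Big(\frac L{r\log r}\Big)^{1/2}.$$
The last sum is $O(L/\log L)=o(\sqrt n)$. The terms with $r\le r_0$ contribute $o_P(\sqrt n)$. Letting $r_0\to\infty$ completes the proof.

Consequently, the consistency in probability of the ordinary bootstrap for Donsker classes (Giné and Zinn (1990)) passes to every such reduction. This includes the mean of any population with finite variance. The threshold is again sharp. If the $X_i$ are fair signs, the bootstrap distribution of $\sqrt n(\bar X_n^*-\bar X_n)$ on $A(\{1\},[c\sqrt n])$ converges to $N(cX_1,1)$.

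## Appendix

Let $G(x)=e^x-1-x$. For $\lambda>0$ put $\kappa_u(\lambda)=G(\lambda u)/h(u)$ if $0<u\le1$, and $\kappa_0(\lambda)=\lambda^2$. This is continuous in $u\in[0,1]$. Let $\kappa(\lambda)=\max_u\kappa_u(\lambda)$. Since $G(\lambda u)/u^2$ increases with $u$, we have $\max\{\lambda^2,G(\lambda)\}\le\kappa(\lambda)\le2G(\lambda)$.

**Lemma 7.1.** (a) $\Psi(L,b)=\min_{\lambda>0}\{L+b\kappa(\lambda)\}/\lambda$.

(b) $\Psi(L,b)\ge2\sqrt{Lb}$, *and* (2) *holds.*

(c) *For each $\varepsilon>0$ there is $u_0>0$ such that $\max_{u_0\le u\le1}\Psi_u(L,b)\ge(1-\varepsilon)\Psi(L,b)$ for all $L,b>0$.*

**Proof.** (a) We have $g(m)+G(t)\ge mt$, with equality at $t=\log(1+m)$. Hence
$$kg^{-1}(L/k)=\min_{t>0}\{L+kG(t)\}/t,\tag{14}$$
and so $\Psi_u=\min_\lambda\{L+b\kappa_u(\lambda)\}/\lambda$. At $u=0$ this minimum is $2\sqrt{Lb}=\lim_{u\to0}\Psi_u$, so including $u=0$ does not change the supremum.

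The expression being minimized is continuous in $(u,\lambda)$ and convex in $\lambda$. By the minimax theorem of Sion (1958), the two extrema may be interchanged if it is also quasi-concave in $u\in[0,1]$. Suppose that it is not. Then for some $\lambda$ and $c$, the function $Q(u)=G(\lambda u)-ch(u)$ takes the signs $+,-,+$, in that order, on $(0,1)$. Since $Q(0)=Q'(0)=0$, two applications of the mean value theorem show that $Q''$ does so too. But $Q''$ has the sign of $\lambda^2e^{\lambda u}(1-u^2)-c$, and $e^{\lambda u}(1-u^2)$ is log-concave. This is a contradiction. The infimum over $\lambda$ is attained because the expression diverges as $\lambda\to0$ and as $\lambda\to\infty$.

(b) By (a), (14) and the bounds on $\kappa$,
$$\max\{2\sqrt{Lb},\,bg^{-1}(L/b)\}\le\Psi(L,b)\le2b\,g^{-1}\{L/(2b)\}.$$
Now use $g^{-1}(x)\sim\sqrt{2x}$ as $x\to0$ and $g^{-1}(x)\sim x/\log x$ as $x\to\infty$.

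(c) For $u\le u_0$ we have $\kappa_u\le r\kappa_{u_0}$, where $r=2h(u_0)/u_0^2\ge1$. Hence $\Psi_u\le r\Psi_{u_0}$, and $r\to1$ as $u_0\to0$.

The next lemma is a high-probability form of the chain rule for relative entropy.

**Lemma 7.2.** *Let $Y\in\{-1,1\}^n$ have point probabilities at most $e^a2^{-n}$, let $u_i=E(Y_i\mid Y_1,\ldots,Y_{i-1})$, and let $0<s<1$. With probability at least $1-n^{-4}$,*
$$\sum h(u_i)\le(a+4s^{-1}\log n)/(1-s).$$

**Proof.** Given the past, $(1+u_iY_i)^{-s}$ has mean $1-q(u_i)$, where $q(u)=1-\{(1+u)^{1-s}+(1-u)^{1-s}\}/2$. By Jensen's inequality,
$$q''(u)\ge s(1-s)(1-u^2)^{-1-s}\ge s(1-s)h''(u).$$
Both $q$ and $h$ vanish at zero together with their first derivatives, so $q\ge s(1-s)h$. Therefore $\prod(1+u_iY_i)^{-s}e^{s(1-s)h(u_i)}$ has mean at most one. The product $\prod(1+u_iY_i)$ is $2^n$ times the probability of the observed value of $Y$, so it is at most $e^a$. Markov's inequality gives the result.

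**Lemma 7.3.** *Let the $N_i$ be independent Poisson variables with mean one, let $n\ge2$ and $\gamma\ge\log(2n)$, and define $W_i$, $V_i$ and $U_i$ as before. Fix $y_i\in\{-1,1\}$, $u_i\in[-1,1]$, $a_i\in[0,1]$ and $z\ge1$.*

(a) *If $0<\lambda\le\log\gamma-2$ then, with probability at least $1-2e^{1-z}$,*
$$\Big|\sum(U_iy_i+V_iu_i)\Big|\le\Big\{z+\kappa(\lambda)\sum h(u_i)\Big\}\Big/\lambda.$$

(b) *With probability at least $1-2e^{-z}$, and with $C$ absolute,*
$$\Big|\sum a_i(V_i^2-1)\Big|\le C\Big\{\Big(z\sum a_i\Big)^{1/2}+\gamma z\Big\}.$$

**Proof.** (a) Separating the cases $N_i\le\gamma$ and $N_i>\gamma$,
$$Ee^{\pm\lambda(U_iy_i+V_iu_i)}\le e^{G(\pm\lambda u_i)}+\sum_{k>\gamma}(e^{\lambda+1}/k)^k.$$
The sum is at most $2e^{-\gamma}\le1/n$, and $G(\pm\lambda u_i)\le G(\lambda|u_i|)\le\kappa(\lambda)h(u_i)$. The product over $i$ is thus at most $\exp\{1+\kappa(\lambda)\sum h(u_i)\}$. Apply Markov's inequality.

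(b) Let $v=EV_1^2$. Then $0\le1-v\le Ce^{-\gamma}\le C/n$. Since $V_1^2\le\gamma|W_1|$ and $E(W_1^4e^{|W_1|})<\infty$, Taylor's formula gives $\log Ee^{tV_1^2}\le tv+Ct^2$ for $|t|\le1/\gamma$. Apply Markov's inequality to $\exp\{t\sum a_i(V_i^2-v)\}$ with $t=\pm\min\{1/\gamma,(z/\sum a_i)^{1/2}\}$.

The following is the random covering argument of rate-distortion theory (Shannon (1959)).

**Lemma 7.4.** *Fix $0<\varepsilon<1$. Suppose that $b>\log^2n$, $k\to\infty$, $k=O(b)$, $k=o(n)$, $0<u\le1$, $kh(u)\le(1-\varepsilon)b$, $j\le n/2$ and $j/n\to1/2$. For large $n$ there are at most $e^b$ sets of $k$ indices such that every $y\in\{-1,1\}^n$ with $j$ positive entries has mean at least $u$ on one of them.*

**Proof.** Fix $y$ and draw $k$ indices without replacement. Each pattern of signs has probability at least $\{(j-k)/n\}^k=2^{-k}e^{-o(k)}$. There are at least $2^ke^{-kh(u)-o(k)}$ patterns with $\lceil k(1+u)/2\rceil$ positive signs. The draw therefore has mean at least $u$ with probability at least $p=e^{-(1-\varepsilon/2)b}$. After $[e^b]$ independent draws, the probability that some $y$ is left uncovered is at most $2^n\exp(-p[e^b])$. This is less than one for large $n$.

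**Lemma 7.5.** *If $F$ is continuous and satisfies* (1), *there are $\beta>0$ and $C$ such that, almost surely for large $n$, $\sqrt n|X_{j:n}-\theta_n|\le C(1+|x_j|)$ whenever $|x_j|\le\beta\sqrt n$.*

**Proof.** Let $r=|j-\lceil n/2\rceil|$, which we may assume positive. The variable $|F(X_{j:n})-F(\theta_n)|$ is distributed as the $r$th uniform order statistic. By Chernoff's bound it exceeds $2(r+\sqrt n)/n$ with probability at most $e^{-\sqrt n/4}$, which is summable over $j$ and $n$. If $\beta$ is small, all the order statistics concerned eventually lie in an interval on which $f\ge f(\theta)/2$. The mean value theorem gives the result.
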